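# The Exchange Rate of Local Privacy: Trading Budgets for Users, for All Problems at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the number of users needed for a statistical task depends on the parameter $\varepsilon$ of local differential privacy. For estimating a $k$-ary distribution, Hadamard Response attains the optimal dependence: a user is worth $\min\{\varphi(\varepsilon),k\}$, where $\varphi(\varepsilon)=(e^\varepsilon-1)^2/e^\varepsilon$. For other tasks, the dependence has been worked out one problem at a time.

We show that this one problem governs the others. Take two populations of users with arbitrary individual privacy budgets. If the first is worth a constant factor more for every $k$, then it can replace the second in every non-interactive protocol, at most doubling the mean squared error of every statistic under every distribution. The constant is absolute, and no shared randomness is added. For large populations, the condition is also necessary up to a constant.

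As a consequence, we determine all possible trade-offs between privacy and sample complexity for non-interactive testing. Up to absolute constants, the reciprocal of the sample complexity is a concave function of $\varphi(\varepsilon)$ that is linear in the high privacy regime, and every such function occurs. The law fails with two rounds of interaction, where lowering $\varepsilon$ by $O(\log\varepsilon)$ can cost a factor $e^{(1-o(1))\varepsilon}$. We also find the worst-case exponent in that model.

## 1 Introduction

Under *local differential privacy (LDP)* [9, 15], each user randomizes their own sample before it reaches the server. A designer must choose a privacy level and recruit enough users for it. The relation between these two resources is the main object of the theory.

In the central model, a generic argument relates them: running an algorithm on a random subsample improves its privacy. This does not work for pure LDP, since the ratio of two report probabilities is unchanged when users respond less often.

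**1. Exchange.** How many additional users make up for a smaller $\varepsilon$?

The known answers vary. For large $\varepsilon$, the sample complexity falls as $e^{-\varepsilon}$ for distribution estimation [1, 22] and as $1/\varepsilon$ for mean estimation [10]. For some tests it stalls and later falls again [17]. For small $\varepsilon$, all three scale as $1/\varepsilon^2$.

**2. Trade-off curves.** Which functions of $\varepsilon$ can be a sample complexity?

Users may also disagree on the privacy level. One population may contain a few users who reveal a great deal, and another many users who reveal very little.

**3. Mixed populations.** When is one population more useful than another, whatever the task?

Finally, the server may adapt its requests to earlier reports.

**4. Interaction.** Do the same answers hold for interactive protocols?

We answer the first three questions for non-interactive protocols, up to absolute constants, and the fourth in the negative.

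Our starting point is the Hadamard Response estimator of Acharya, Sun, and Zhang [1]. It can have negative entries, which are normally removed by a projection. We keep them, and feed the signed estimate to an algorithm as though it were a sample. This preserves expectations. With the right batch size it also does not increase variance, however many samples are replaced.

### 1.1 Organization

Section 2 gives the model, earlier work, and our theorems. Section 3 introduces signed simulations, and Section 4 illustrates them with Hadamard Response. Section 5 treats arbitrary mechanisms and budgets, and Section 6 treats interaction. The longer proofs are in Sections A to D.

## 2 Preliminaries

**Local Differential Privacy (LDP).** All alphabets are finite, and no constant depends on their sizes. A mechanism $Q$ from $\mathcal X$ to $\mathcal Z$ is $\varepsilon$-LDP if $Q(z|x)\le e^\varepsilon Q(z|x')$ for all $x,x',z$. We write $pQ$ for its output law when the input has law $p$. The symbol $\asymp$ hides absolute constants.

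**Populations.** A *population* is a finite list $\mathbf a=(\varepsilon_1,\dots,\varepsilon_n)$ of positive budgets. Its *profile* is

$$\Phi_{\mathbf a}(t):=\sum_{i}\min\{\varphi(\varepsilon_i),t\}\quad(t\ge1),\qquad\text{where }\ \varphi(\varepsilon):=\frac{(e^\varepsilon-1)^2}{e^\varepsilon}.$$

Thus $\varphi(\varepsilon)\asymp\varepsilon^2$ for $\varepsilon\le1$, and $\varphi(\varepsilon)\asymp e^\varepsilon$ for $\varepsilon\ge1$. Also $1<\varphi(1)<1.09$.

**Randomness, symmetry, and interaction.** Users hold independent samples from an unknown $p$. In a *scheme* for $\mathbf a$, user $i$ sends one report through an $\varepsilon_i$-LDP mechanism $Q_i$. The mechanisms are fixed in a *private-coin* scheme, and are also identical in a *symmetric* one. In a *public-coin* scheme they may depend on a shared seed that is independent of the data. A *statistic* is a function of the reports and the seed.

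In a *sequentially interactive* protocol, each user still speaks once, but $Q_i$ may also depend on earlier reports.

**Testing.** A *testing problem* consists of disjoint nonempty families $\mathcal P_1,\dots,\mathcal P_d$ of distributions, with $d\ge2$. The server must identify the family containing $p$ with probability at least $0.9$. Let $n(\varepsilon)$ be the least number of users of budget $\varepsilon$ for which some scheme does so. We consider problems for which this is finite.

### 2.1 The privatization mechanisms

Let $\rho=1/(e^\varepsilon+1)$.

**Randomized Response (RR).** On $k$ symbols, RR keeps its input with probability $e^\varepsilon/(e^\varepsilon+k-1)$, and otherwise outputs a uniformly chosen different symbol. Suppose the input is a bit of mean $q$ and the report is $B$. Then $(B-\rho)/(1-2\rho)$ has mean $q$ and variance

$$q(1-q)+1/\varphi(\varepsilon).\tag{1}$$

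**Hadamard Response (HR)** [1]. Let $K$ be the smallest power of two exceeding $k$. Assign to the symbols $x\in[k]$ distinct nonconstant rows $h_x$ of the Sylvester Hadamard matrix of order $K$. With $\kappa=\tanh(\varepsilon/2)$, HR outputs $z$ with probability $(1+\kappa h_x(z))/K$. The vector $\hat p(x)=h_x(Z)/\kappa$ has mean $p$. The rows are orthogonal and every output has probability at most $2/K$, so

$$\mathbb E\langle\hat p,g\rangle^2\le2\|g\|_2^2/\kappa^2\qquad(g\in\mathbb R^k).\tag{2}$$

**Unary Encoding (UE)** [21]. The input is $x\in[k]\cup\{\bot\}$. The output consists of $k$ independent bits $B_y$, with mean $1/2$ if $y=x$ and mean $\rho$ otherwise. Relative to the output law for $\bot$, every density lies in $[\frac1{2(1-\rho)},\frac1{2\rho}]$, so UE is $\varepsilon$-LDP.

Put $\hat e(y)=(B_y-\rho)/(1/2-\rho)$. Given $x$, this has mean $\mathbb I\{y=x\}$ and variance $\mathbb I\{y=x\}+4/\varphi(\varepsilon)$. With the convention $g(\bot)=0$,

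$$\mathbb E[\langle\hat e,g\rangle\mid x]=g(x),\qquad\mathbb E[\langle\hat e,g\rangle^2\mid x]=2g(x)^2+\frac{4\|g\|_2^2}{\varphi(\varepsilon)}.\tag{3}$$

### 2.2 Previous Results

| Problem | Reciprocal of the sample complexity |
|---|---|
| $k$-ary distribution, $\ell_1$ error $\alpha$ [1, 22] | $(\alpha^2/k^2)\min\{t,k\}$ |
| Mean in the unit ball of $\mathbb R^d$, $\ell_2$ error $\alpha$ [10] | $(\alpha^2/d)\min\{\ln(1+t),d\}$ |
| The ternary test of [17], with total variation $\delta$ and squared Hellinger distance $h$ | $\delta^2\min\{t,1\}+h^2\min\{t,1/h\}$ |

Table 1: Three known trade-offs, up to constants, written in terms of $t=\varphi(\varepsilon)$.

Each row of **Table 1** has its own upper and lower bound. Unequal budgets have likewise been studied for particular tasks, such as estimating a mean [11].

The contraction inequalities of Duchi, Jordan, and Wainwright [9] and of Asoodeh and Zhang [4] compare private reports with raw samples, and $\varphi$ appears in [4]. They give lower bounds, but do not convert one private protocol into another. Joseph, Mao, and Roth [14] obtain a $1/\varepsilon^2$ scaling for interactive problems derived from two-party communication.

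Several generic transformations are known. They relate LDP to statistical queries with polynomial overhead [15], shorten reports or pass from approximate to pure privacy [6, 8, 12], and remove full interaction [13]. Under communication constraints, Acharya, Canonne, and Tyagi [3] simulate a raw sample exactly from $O(k/2^\ell)$ messages of $\ell$ bits. This is the closest earlier result in spirit. Under privacy constraints, however, a true simulation at the rate we need is impossible (Section 6).

Our proofs borrow several ideas. Inverting a channel by a signed kernel is standard in learning from corrupted labels [20]. Our variance condition is a linear counterpart of the $\chi^2$ description of the less noisy order by Makur and Polyanskiy [16]. We also use the privacy blanket decomposition [5], selection among random candidates as in [8, 12], the rounding of Shmoys and Tardos [18], and a discretization of concave functions from interpolation theory [7].

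### 2.3 Motivation and Our Results

By the first row of Table 1, $\Phi_{\mathbf a}(k)$ measures the worth of a population for the problem studied in [1]. Our main result says that these numbers suffice to compare populations on all problems.

**Theorem 1.** *Let $\mathbf a,\mathbf b$ be populations, and let $C=6000$.*

*(i) Suppose $\Phi_{\mathbf a}(t)\ge C\,\Phi_{\mathbf b}(t)$ for all $t\ge1$. For every scheme for $\mathbf b$ there is a scheme for $\mathbf a$ with the following property. Every statistic $T$ of the former, with values in a Hilbert space, has a counterpart $\tilde T$ in the latter such that*

$$\mathbb E_p\|\tilde T-v\|^2\le2\,\mathbb E_p\|T-v\|^2\qquad\text{for every distribution }p\text{ and every vector }v.\tag{4}$$

*If the original scheme is private-coin, so is the new one.*

*(ii) Suppose $\Phi_{\mathbf a}(t)\le\Phi_{\mathbf b}(t)/C$ for some $t\ge1$. For all sufficiently large $r$, there are two distributions on $\{0,1\}$ that $r$ copies of $\mathbf b$ can test and $r$ copies of $\mathbf a$ cannot.*

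The guarantee (4) holds separately for each $p$, so it also transfers instance-dependent bounds. It covers more than squared error. Suppose a loss on a compact set has the form $\|f(u)-f(u')\|^2$. Apply (4) to $f(T)$ and round to the nearest point in the image of $f$. Rounding at most doubles the distance to the truth, so the expected loss grows by a factor of at most $8$. This includes the error probability of a test, and the $\ell_1$ loss (map each coordinate $u_i$ to the signed indicator of the interval from $0$ to $u_i$).

For example, if all budgets are at most $1$, then $\Phi_{\mathbf a}(t)\asymp\sum_i\varepsilon_i^2$ for all $t$. Up to constants, this single number then determines what the population can do.

Call $\psi:[0,\infty)\to[0,\infty)$ *admissible* if it is concave and nondecreasing, with $\psi(t)=t$ on $[0,1]$.

**Theorem 2.** *The following hold in each of the symmetric, private-coin, and public-coin models.*

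*(i) Every testing problem has an admissible $\psi$ such that*

$$n(\varepsilon)\asymp\frac{n(1)}{\psi(\varphi(\varepsilon))}\qquad\text{for all }\varepsilon>0.$$

*In particular, $n(\varepsilon)\asymp n(1)/\varepsilon^2$ for $\varepsilon\le1$, and $n(\varepsilon')=O(e^{\varepsilon-\varepsilon'}n(\varepsilon))$ for $1\le\varepsilon'\le\varepsilon$.*

*(ii) Let $\psi$ be admissible and let $\varepsilon_{\max}<\infty$. For all sufficiently large $N$, some test between two distributions has $n(\varepsilon)\asymp N/\psi(\varphi(\varepsilon))$ for all $0<\varepsilon\le\varepsilon_{\max}$.*

A lower bound proved at $\varepsilon=1$ therefore extends to every $\varepsilon$, and a tight bound at $\varepsilon=1$ gives a tight bound throughout the high privacy regime.

The restriction to non-interactive schemes cannot be removed.

**Theorem 3.** *(i) For all sufficiently large $\varepsilon$, some binary testing problem is solved in two rounds by $O(\varepsilon)$ users of budget $\varepsilon$, and has the following property. For every $0<\varepsilon'\le\varepsilon-5\ln\varepsilon$, every sequentially interactive protocol with budget $\varepsilon'$ needs more than $e^{2\varepsilon-\varepsilon'}/\varepsilon^9$ users.*

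*(ii) Let $1\le\varepsilon'\le\varepsilon$. The transcript of any sequentially interactive protocol with $n$ users of budget $\varepsilon$ can be simulated, within total variation $0.01$, by one with $O(n\,e^{2\varepsilon-\varepsilon'}(\varepsilon+\ln n))$ users of budget $\varepsilon'$.*

These results concern the number of users. In general, the converted reports may be long and $\tilde T$ may be expensive to evaluate. Section 4 gives a case in which both are efficient.

## 3 A family of signed simulations

Let $V$ and $W$ be observations whose laws depend on $p$, where $V$ takes finitely many values.

**Definition 4.** *A signed simulation of $V$ from $W$ at cost $c$ is a linear map $A$, not depending on $p$, from real functions of $V$ to real functions of $W$, such that for all $p$ and $g$,*

$$\mathbb E_p[Ag(W)]=\mathbb E_p[g(V)],\qquad\operatorname{Var}_p(Ag(W))\le c\operatorname{Var}_p(g(V)).$$

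One may think of $W$ as producing weights on the possible values of $V$. The weights sum to one, but they may be negative.

**Lemma 5.** *Let $W_1,\dots,W_n$ be independent under every $p$.*

*(a) If each $W_i$ simulates the same $V$ at cost $c_i$, then together they simulate $V$ at cost $(\sum_i1/c_i)^{-1}$.*

*(b) Let $V_1,\dots,V_n$ be independent under every $p$, and let $W_j$ simulate $V_j$ at cost $1$. Then every Hilbert-valued $T(V_1,\dots,V_n)$ has a counterpart $\tilde T(W_1,\dots,W_n)$ such that, for all $p$ and $v$,*

$$\mathbb E_p\tilde T=\mathbb E_pT,\qquad\mathbb E_p\|\tilde T-v\|^2\le\mathbb E_p\|T-v\|^2.$$

*Proof.* For (a), average the maps with weights proportional to $1/c_i$.

For (b), let $\tilde T=(A_1\otimes\cdots\otimes A_n)T$, and first take $T$ real. Realize all the $V_j$ and $W_j$ independently, and apply the maps to one argument at a time. Conditionally on the other arguments, each application preserves the mean and does not increase the second moment. The same then holds unconditionally. Summing over an orthonormal basis and expanding the square gives the claim. □

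Cost $1$ is the important threshold. The second moment bounds multiply over the $n$ arguments, so at this cost there is no loss that grows with $n$.

## 4 Hadamard Response in the high privacy regime

The simplest case already shows the method. Let $u$ be uniform on $[k]$, let $0<\gamma<1$, and put $p_\gamma=(1-\gamma)p+\gamma u$.

**Theorem 6.** *Let $m=\lceil2k/(\gamma\kappa^2)\rceil$, which is $O(k/(\gamma\varepsilon^2))$ for $\varepsilon\le1$. Every statistic of $n$ unprivatized samples from $p_\gamma$ has a counterpart, computed from $mn$ HR reports of samples from $p$, with the same mean and no larger variance.*

*Proof.* Let $\bar g$ be the mean of $g$ under $u$, and set

$$Ag=\bar g+(1-\gamma)\langle\hat p,g-\bar g\rangle.$$

This has mean $\mathbb E_{p_\gamma}g$. By (2), and since $p_\gamma\ge\gamma u$,

$$\operatorname{Var}(Ag)\le\frac{2k}{\kappa^2}\operatorname{Var}_u(g)\le\frac{2k}{\gamma\kappa^2}\operatorname{Var}_{p_\gamma}(g).$$

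Split the reports into $n$ batches of size $m$, and apply Lemma 5. □

For example, take $\gamma=1/2$ and a non-private uniformity tester that uses $O(\sqrt k/\alpha^2)$ samples [19]. Theorem 6 gives a symmetric private tester with $O(k^{3/2}/(\varepsilon^2\alpha^2))$ users. This recovers the optimal private-coin rate [2] without looking inside the tester.

### 4.1 Computational complexity

Batch $j$ gives a signed weight $w_j(x)$ to each symbol $x$. These weights take one fast Walsh-Hadamard transform to compute. Suppose $T=\sum_xf_x(N_x)$, where $N_x$ counts the samples equal to $x$. Then

$$\tilde T=\sum_x\sum_{l=0}^nf_x(l)\,[s^l]\prod_{j=1}^n\big(1-w_j(x)+s\,w_j(x)\big),$$

where $[s^l]$ extracts a coefficient. Fast polynomial multiplication evaluates this in $\tilde O(kn)$ arithmetic operations, which is nearly linear in the number of users.

## 5 General privacy regimes

**Privatization scheme.** Theorem 6 needed a uniform component in the data. The output of an LDP mechanism always has a component that can play this role.

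Let $Q$ be $\varepsilon$-LDP, and discard outputs that never occur. Assume that $Q$ depends on its input, since otherwise there is nothing to simulate. Define

$$w=\sum_z\min_xQ(z|x),\qquad\mu(z)=\frac{\min_xQ(z|x)}{w},\qquad M=\frac{(e^\varepsilon-1)w}{1-w}.$$

Then $Q=w\mu+(1-w)R$ for a channel $R$. Privacy gives $w\ge e^{-\varepsilon}$, and

$$R(z|x)\le M\mu(z),\qquad M\ge1,\qquad(1-w)^2M\le w\,\varphi(\varepsilon).\tag{5}$$

The server already knows $\mu$, so the new report only needs to convey $R$.

---

**Converting $Q$ to a mechanism $Q'$ with budget $\varepsilon'$**

Let $\eta=M/\varphi(\varepsilon')$. The estimates $\hat g$ below are defined for $g$ with $\mathbb E_\mu g=0$.

**If $\eta\le1$:** Let $\lambda=1/(1+\eta)$. Report $Z'\sim\lambda R(\cdot|x)+(1-\lambda)\mu$. The estimate is $\hat g=g(Z')/\lambda$.

**If $\eta>1$:** Let $K=\lceil M\rceil$ and $s=1-(1-1/M)^K$.

1. Privately draw independent candidates $Y_1,\dots,Y_K\sim\mu$.
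2. Mark each $Y_l$ independently with probability $R(Y_l|x)/(M\mu(Y_l))$. Let $I$ be the first marked index, or $\bot$ if there is none.
3. Report the candidates, and the UE encoding of $I$ at level $\varepsilon'$.

The estimate is $\hat g=s^{-1}\sum_l\hat e(l)\,g(Y_l)$.

**In both cases:** For a general $g$, let $g_0=g-\mathbb E_\mu g$, and set $Ag=\mathbb E_\mu g+(1-w)\hat g_0$.

---

The construction allows both $\varepsilon'<\varepsilon$ and $\varepsilon'>\varepsilon$. It is analyzed in Section A.

**Lemma 7.** *The mechanism $Q'$ is $\varepsilon'$-LDP, and $A$ simulates a report of $Q$ from a report of $Q'$ at cost*

$$29\,\frac{\varphi(\varepsilon)}{\varphi(\varepsilon')}+4\min\{1,\varphi(\varepsilon)\}.\tag{6}$$

*If $\varepsilon\le1=\varepsilon'$, then also $\mathbb E_p(Ag-\mathbb E_\mu g)^2\le34\,\varphi(\varepsilon)\operatorname{Var}_{pQ}(g)$.*

**Assigning the users.** We must also decide which new users stand in for which old ones. The next lemma is proved in Section B.

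**Lemma 8.** *Let $(s_i)$ and $(t_j)$ be finite lists of positive numbers. Suppose that $\sum_i\min\{s_i,t\}\ge68\sum_j\min\{t_j,t\}$ whenever $t$ is one of the $t_j$. Then there are disjoint sets $G_j$ with $\sum_{i\in G_j}\min\{s_i,t_j\}\ge33\,t_j$ for every $j$.*

### 5.1 Performance

**Proof of Theorem 1(i).** Condition on the seed, if there is one. We convert the scheme in two steps.

*Step 1: pooling the small budgets.* Let $S$ be the set of users of $\mathbf b$ with $\varepsilon_j<1$, and skip this step if $S$ is empty. Put $\lambda_j=34\varphi(\varepsilon_j)$ and $\Lambda=\sum_{j\in S}\lambda_j$. Let $Q_j'$, $A_j$, and $\mu_j$ come from Lemma 7 with $\varepsilon'=1$. A *pooled user* privately chooses $j\in S$ with probability $\lambda_j/\Lambda$, and sends $j$ together with a report of $Q'_j$. This is $1$-LDP.

Suppose first that there are $N\sim\mathrm{Poisson}(\Lambda)$ pooled users. The collections of reports with different labels are then independent, and the $j$th has $\mathrm{Poisson}(\lambda_j)$ size. Consider the map

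$$g\ \mapsto\ \mathbb E_{\mu_j}g+\frac1{\lambda_j}\sum_{\text{reports }Z'\text{ labelled }j}\big(A_jg(Z')-\mathbb E_{\mu_j}g\big).$$

Its mean is $\mathbb E_{pQ_j}g$. Its variance is $\lambda_j^{-1}\mathbb E_p(A_jg-\mathbb E_{\mu_j}g)^2$, which is at most $\operatorname{Var}_{pQ_j}(g)$ by Lemma 7. It therefore has cost $1$. Keep the users outside $S$ as they are. Lemma 5(b) gives a counterpart of $T$ with no larger mean squared error.

Now recruit exactly $\lfloor2\Lambda\rfloor$ pooled users. The server draws $N$ conditioned on $N\le2\Lambda$, and reads the first $N$ of their reports. This event has probability at least $1/2$, so the mean squared error at most doubles. Averaging over $N$ removes the server's randomness without increasing the error.

The resulting population $\mathbf b'$ has all budgets at least $1$. For $j\in S$ and $t\ge1$, we have $\varphi(\varepsilon_j)\le\varphi(1)\min\{\varphi(\varepsilon_j),t\}$. Hence

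$$\Phi_{\mathbf b'}(t)\le68\,\varphi(1)^2\,\Phi_{\mathbf b}(t)\le81\,\Phi_{\mathbf b}(t).$$

*Step 2: replacing each user by a group.* Let $s_i$ and $t_j$ be the values of $\varphi$ on the budgets of $\mathbf a$ and $\mathbf b'$. We have $t_j\ge1$ and $68\cdot81<C$, so Lemma 8 provides groups $G_j$.

Each user $i\in G_j$ runs the conversion of the $j$th mechanism to their own budget. By (6), this simulates the $j$th report at cost at most $33t_j/\min\{s_i,t_j\}$. By Lemma 5(a), the whole group simulates it at cost $1$. The groups are disjoint, so Lemma 5(b) gives (4). □

For the converses we use one standard estimate (compare [4]). Let $Q$ be $\varepsilon$-LDP, and let $x,\star$ be symbols with $0<p(x)\le p(\star)$. Then

$$\sum_z\frac{(Q(z|x)-Q(z|\star))^2}{pQ(z)}\le2\min\Big\{\varphi(\varepsilon),\frac1{p(x)}\Big\}.\tag{7}$$

Indeed, each absolute difference is at most $pQ(z)\min\{e^\varepsilon-1,1/p(x)\}$, and the absolute differences sum to at most $2(1-e^{-\varepsilon})$.

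**Proof of Theorem 1(ii).** Consider coins with means $q=1/(4t)$ and $q+h$, where $h=10/\sqrt{r\Phi_{\mathbf b}(t)}$. Take $r$ large enough that $h\le q$.

By (1), a user of budget $\varepsilon$ gives an unbiased estimate of the mean with variance at most $2/\min\{\varphi(\varepsilon),t\}$. A weighted average over $r$ copies of $\mathbf b$ has variance at most $2/(r\Phi_{\mathbf b}(t))$. By Chebyshev's inequality, comparing it with $q+h/2$ errs with probability at most $0.08$.

For $r$ copies of $\mathbf a$, use (7) and the bound $\mathrm{KL}\le\chi^2$. The divergence between the two laws of the reports is at most $8h^2r\Phi_{\mathbf a}(t)\le800/C$. By Pinsker's inequality their total variation distance is below $0.3$, whereas testing requires $0.8$. □

### 5.2 All trade-off curves

**Proof of Theorem 2(i).** Repeat an optimal test five times and take the majority, reducing its error below $0.009$. Encode the answer as a standard basis vector $T\in\mathbb R^d$. Its mean squared error is at most $0.018$. A statistic with at most twice this error is nearest to a wrong basis vector with probability at most $0.072$, and so solves the problem.

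For $\varepsilon'\le\varepsilon$, Lemmas 5 and 7 replace each user by $\lceil33\varphi(\varepsilon)/\varphi(\varepsilon')\rceil$ users. For $\varepsilon<1$, we can instead apply Step 1 above. Both conversions preserve all three models. They give

$$n(\varepsilon')\le170\,\frac{\varphi(\varepsilon)}{\varphi(\varepsilon')}\,n(\varepsilon)\quad(\varepsilon'\le\varepsilon),\qquad n(1)\le340\,\varphi(\varepsilon)\,n(\varepsilon)\quad(\varepsilon\le1).\tag{8}$$

Define $f$ by $f(\varphi(\varepsilon))=1/n(\varepsilon)$. It is nondecreasing, so (8) implies $f(t')\le170f(t)(1+t'/t)$ for all $t,t'>0$. The right side is affine in $t'$. The least concave majorant $\bar f$ of $f$ therefore satisfies $f\le\bar f\le340f$.

By (8), we also have $f(t)\asymp t/n(1)$ for $t\le1$. Take $\psi(t)=t$ for $t\le1$, and $\psi(t)=\bar f(t)/\bar f(1)$ for $t\ge1$. This is admissible because $\bar f$ is positive and concave on $(0,\infty)$. □

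Part (ii) combines rare coins at several scales. It is proved in Section C.

## 6 Interaction

A signed sample can be used in a final computation, but it cannot choose the next question. The problem in Theorem 3(i) exploits this.

**The problem.** Let $L=\lceil4\varepsilon\rceil$ and $D=\lfloor e^\varepsilon/(2000L)\rfloor$. A *pointer* is a set of $L$ indices in $[D]$, with a sign attached to each. Let $U$ be the set of pointers. For $\theta\in\{\pm1\}^D$, let $S_\theta\subset U$ consist of the pointers whose signs all agree with $\theta$.

The distribution $p$ is specified by $\theta$ and two tables $y,y'\in\{0,1\}^U$. A sample has one of three equally likely *types*:

$$(1,y),\qquad(2,y'),\qquad(3,i,\theta_i)\ \text{ with }i\text{ uniform in }[D].$$

For $b\in\{0,1\}$, hypothesis $b$ states that $y_u\oplus y'_u=b$ for every $u\in S_\theta$.

**The two-round protocol.** First, $10L$ users apply RR on $2D+1$ symbols, to report $(i,\theta_i)$ or the fact that they have another type. With probability at least $0.99$, no report is altered. With probability $1-o(1)$, at least $L$ distinct indices occur. The server then has a pointer $u\in S_\theta$, which it announces.

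Next, $L$ new users apply RR on five symbols, to report their type and, if they hold a table, its entry at $u$. With probability $1-o(1)$, no report is altered and both tables are represented. The server outputs $y_u\oplus y'_u$.

**The lower bound.** Section D shows that a protocol with budget $\varepsilon'$ and at most $e^{2\varepsilon-\varepsilon'}/\varepsilon^9$ users cannot find a pointer in $S_\theta$, and that without one the tables do not reveal $b$.

In particular, $O(e^{\varepsilon-\varepsilon'})$ times as many users cannot reproduce even the first-round reports in total variation. So the signed simulations in Theorem 1 cannot be replaced by ordinary ones.

## A Proof of Lemma 7

Write $\varphi=\varphi(\varepsilon)$ and $\varphi'=\varphi(\varepsilon')$. Fix $p$. We may assume $\mathbb E_\mu g=0$. Put

$$\sigma^2=\mathbb E_\mu g^2,\qquad\nu=\mathbb E_{pR}\,g,\qquad\tau^2=\operatorname{Var}_{pR}(g).$$

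Then $\mathbb E_{pQ}\,g=(1-w)\nu$, and

$$V:=\operatorname{Var}_{pQ}(g)=w\sigma^2+(1-w)\tau^2+w(1-w)\nu^2.\tag{9}$$

We first show that in both cases $Q'$ is $\varepsilon'$-LDP, and

$$\mathbb E\hat g=\nu,\qquad\operatorname{Var}(\hat g)\le21\eta\sigma^2+4\big(\tau^2+\min\{1,\eta\}\nu^2\big).\tag{10}$$

*The case $\eta\le1$.* By (5), $Q'(z|x)/\mu(z)$ lies between $1-\lambda$ and $1-\lambda+\lambda M$. The ratio of these bounds is $1+M/\eta=1+\varphi'\le e^{\varepsilon'}$. The estimate has mean $\nu$, and the formula for the variance of a mixture gives

$$\operatorname{Var}(\hat g)=\eta(1+\eta)\sigma^2+(1+\eta)\tau^2+\eta\nu^2.$$

*The case $\eta>1$.* The candidates are independent of $x$. Given them, the rest of the report is a mixture of UE output laws, so $Q'$ is $\varepsilon'$-LDP.

For every $x$, each candidate is marked with probability $1/M$, and a marked candidate has law $R(\cdot|x)$. Thus $I\ne\bot$ with probability $s\ge1-1/e$, and on this event $Y_I$ has law $R(\cdot|x)$. By (3), $\mathbb E\hat g=\nu$. Using (3) again, with $K\le2M$,

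$$\mathbb E\hat g^2=\frac2s(\tau^2+\nu^2)+\frac{4K\sigma^2}{s^2\varphi'}\le4(\tau^2+\nu^2)+21\eta\sigma^2.$$

This proves (10), so $Ag=(1-w)\hat g$ has the correct mean.

It remains to compare its variance with $V$. From (5) and (9),

$$(1-w)^2\eta\sigma^2\le\frac{\varphi}{\varphi'}V,\qquad(1-w)^2(\tau^2+\nu^2)\le(1-w)^2M\sigma^2\le\varphi V.\tag{11}$$

If $w\ge1/2$, then $(1-w)^2\le w(1-w)$. If $w<1/2$, then (5) gives $(1-w)^2\eta\le2(\varphi/\varphi')\,w(1-w)$. In either case, (9) yields

$$(1-w)^2\big(\tau^2+\min\{1,\eta\}\nu^2\big)\le(1+2\varphi/\varphi')V.\tag{12}$$

Combining (10), (11), and (12),

$$\operatorname{Var}(Ag)\le\Big(21\frac\varphi{\varphi'}+4\min\Big\{\varphi,\,1+2\frac\varphi{\varphi'}\Big\}\Big)V,$$

which implies (6).

Finally, if $\varepsilon'=1$, then (6) is at most $33\varphi$. By (11), $(\mathbb E Ag)^2\le\varphi V$. Adding the two bounds gives the last claim. □

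## B Proof of Lemma 8

Let $v_{ij}=\min\{s_i,t_j\}$.

*A fractional assignment.* We claim that there are $x_{ij}\ge0$ with $\sum_jx_{ij}\le1$ for all $i$, and $\sum_ix_{ij}v_{ij}\ge34t_j$ for all $j$. By linear programming duality, it suffices to show that for all $y_j\ge0$,

$$\sum_if(s_i)\ge34\sum_jy_jt_j,\qquad\text{where }f(s):=\max_jy_j\min\{s,t_j\}.$$

Let $\bar f$ be the least concave majorant of $f$ on $[0,\infty)$. Since $f(s')\le f(s)(1+s'/s)$ for all $s>0$ and $s'\ge0$, we have $\bar f\le2f$.

The function $\bar f$ vanishes at zero, is eventually constant, and is piecewise linear with breakpoints among the $t_j$. It is therefore a nonnegative combination of the functions $\min\{\cdot,t_j\}$. Applying the hypothesis to each of them,

$$\sum_if(s_i)\ge\frac12\sum_i\bar f(s_i)\ge34\sum_j\bar f(t_j)\ge34\sum_jy_jt_j.$$

*Rounding.* For each $j$, lay out the masses $x_{ij}$ in decreasing order of $v_{ij}$. Cut them into consecutive slots of mass one, where the last slot may be incomplete. Each index $i$ supplies total mass at most one. By Hall's theorem, we can match all complete slots, over all $j$, to distinct indices that contribute to them. Let $G_j$ contain the indices matched to slots of $j$.

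The value $v_{ij}$ of the index matched to a slot is at least the total fractional value of the following slot. We therefore lose at most the value of the first slot, which is at most $t_j$. □

## C Proof of Theorem 2(ii)

*Choosing the scales.* Let $t_{\max}=\max\{1,\varphi(\varepsilon_{\max})\}$. For $t>t_{\max}$, redefine $\psi(t)$ as $\psi(t_{\max})\sqrt{t/t_{\max}}$. Both $\psi(t)$ and $t/\psi(t)$ are now continuous, nondecreasing, and unbounded.

Let $t_0=1$, and let $t_{j+1}$ be the smallest $t$ with

$$\psi(t)\ge4\psi(t_j)\qquad\text{and}\qquad t/\psi(t)\ge4t_j/\psi(t_j).$$

Stop at the first $t_J\ge t_{\max}$. Note that $t_{j+1}\ge16t_j$. Put $a_j(t)=\psi(t_j)\min\{1,t/t_j\}$, which is at most $\psi(t)$. We claim that for $0<t\le t_{\max}$,

$$\max_ja_j(t)\ge\psi(t)/4,\qquad\sum_j\sqrt{a_j(t)}\le4\sqrt{\psi(t)}.\tag{13}$$

For $t\le1$ we have $a_0(t)=\psi(t)$. Now let $t_j\le t\le t_{j+1}$. One of the two conditions defining $t_{j+1}$ holds with equality. If it is the first, then $a_j(t)\ge\psi(t)/4$. If it is the second, then $a_{j+1}(t)\ge\psi(t)/4$. This proves the first bound.

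For the second bound, split the sum according to whether $t_j\le t$. Each part is dominated by a geometric series with first term $\sqrt{\psi(t)}$ and ratio $1/2$.

*The two distributions.* The alphabet is $\{0,\dots,J\}\cup\{\star\}$. Set

$$p(j)=\frac1{8t_j},\qquad p'(j)=p(j)+h_j,\qquad h_j=\sqrt{\frac{\psi(t_j)}{Nt_j}},$$

and put the remaining mass on $\star$. Take $N\ge\psi(t_{\max})$ large enough that $h_j\le p(j)$ for all $j$. Then $\star$ has mass more than $1/2$ under both distributions. Let $t=\varphi(\varepsilon)$.

*Upper bound.* Choose $j$ maximizing $a_j(t)$, and let every user apply RR to the indicator of $j$. By (1), each estimate has variance at most $2/\min\{t,t_j\}$. Since $h_j^2\min\{t,t_j\}=a_j(t)/N$, Chebyshev's inequality and (13) show that $\lceil320N/\psi(t)\rceil$ users suffice. This scheme is symmetric.

*Lower bound.* Let $Q$ be any $\varepsilon$-LDP mechanism. By the triangle inequality, (7), and (13),

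$$\sqrt{\chi^2(p'Q\|pQ)}\le\sum_jh_j\sqrt{2\min\{t,8t_j\}}\le4\sum_j\sqrt{a_j(t)/N}\le16\sqrt{\psi(t)/N}.$$

So $n$ reports have divergence at most $256\,n\psi(t)/N$, even with public coins. Pinsker's inequality gives $n\ge N/(200\psi(t))$. □

## D Proof of Theorem 3

### D.1 The lower bound

Consider a sequentially interactive protocol with budget $\varepsilon'$ and $N\le e^{2\varepsilon-\varepsilon'}/\varepsilon^9$ users. Fix its seed. Let $\tau$ consist of all the reports and the types of all the users. Revealing the types at the end can only help the server.

Under $P_b$, draw $\theta$ uniformly, and then draw $(y,y')$ uniformly subject to hypothesis $b$. Under the reference law $P_*$, draw $\theta,y,y'$ uniformly and independently. We show that the law of $\tau$ under each $P_b$ is within $o(1)$ of its law under $P_*$. This proves part (i).

**Pointers cannot be guessed.** We claim that every function $\hat u(\tau)$ satisfies

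$$P_*\big(\hat u(\tau)\in S_\theta\big)\le4\cdot2^{-L}.\tag{14}$$

Fix $y,y'$, and let $P_\theta$ be the law of $\tau$ given $\theta$. For a set $F$ with $|F|\le L$, let $\theta^F$ be $\theta$ with the signs in $F$ reversed.

Only users of type 3 contribute to the ratio $P_\theta/P_{\theta^F}$. Given the past, let $q$ and $q'$ be the laws of such a user's report under $\theta$ and $\theta^F$, and put $\Delta=q/q'-1$. These laws are averages of $D$ rows of an $\varepsilon'$-LDP mechanism, and at most $L$ of the rows differ. Therefore

$$|\Delta|\le\frac{Le^{\varepsilon'}}D,\qquad\mathbb E_{q'}\Delta=0,\qquad\mathbb E_{q'}\Delta^2\le\|\Delta\|_\infty\|q-q'\|_1\le\frac{2L^2e^{\varepsilon'}}{D^2}.$$

Let $\lambda=1+L\ln(2D)=O(\varepsilon^2)$. Since $L/D=O(\varepsilon^2e^{-\varepsilon})$, the assumption on $\varepsilon'$ gives $(\lambda+1)|\Delta|\le1$ for large $\varepsilon$. Using $1+x\le e^x\le1+x+x^2$ for $x\le1$,

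$$\mathbb E_q(q/q')^\lambda=\mathbb E_{q'}(1+\Delta)^{\lambda+1}\le1+(\lambda+1)^2\,\mathbb E_{q'}\Delta^2=1+O(\varepsilon^8e^{\varepsilon'-2\varepsilon}).$$

Iterating over the users, $\mathbb E_{P_\theta}(P_\theta/P_{\theta^F})^\lambda\le e$ for large $\varepsilon$.

Call $(\theta,\tau)$ *good* if $P_\theta(\tau)\le e\,P_{\theta^F}(\tau)$ for all $|F|\le L$. There are at most $D^L$ nonempty such sets. By Markov's inequality, the pair fails to be good with probability at most $D^Le^{1-\lambda}=2^{-L}$.

For a good pair, average the defining inequality over the $2^L$ subsets $F$ of the indices of $\hat u(\tau)$. As $\theta$ ranges over the vectors agreeing with $\hat u(\tau)$, and $F$ over these subsets, $\theta^F$ takes each value in $\{\pm1\}^D$ exactly once. Hence

$$\Pr\big(\text{good and }\hat u(\tau)\in S_\theta\big)\le e\,2^{-L}\cdot2^{-D}\sum_{\tau,\theta}P_\theta(\tau)=e\,2^{-L}.$$

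Averaging over $y,y'$ proves (14).

**The tables do not reveal $b$.** Since $\tau$ includes the types, its likelihood is a product of a function of $y$, a function of $y'$, and a function of $\theta$. Under $P_*$, these three variables therefore remain independent given $\tau$.

Fix $\tau$. Under $P_*(\cdot\mid\tau)$, let $f_\theta$ and $f'_\theta$ be the densities of the restrictions of $y$ and $y'$ to $S_\theta$, relative to the uniform law. Let $v$ be uniform on $\{0,1\}^{S_\theta}$. The product form gives

$$\frac{P_b(\tau)}{P_*(\tau)}=\mathbb E_{\theta\sim P_*(\cdot|\tau)}\,\mathbb E_v\big[f_\theta(v)\,f'_\theta(v\oplus b\mathbf 1)\big].$$

Let $d_\theta$ and $d'_\theta$ be the KL divergences of these two restrictions from uniform. For $f,f'\ge0$ we have $ff'\ge1-(1-f)_+-(1-f')_+$. Together with Pinsker's inequality, this bounds the total variation distance between the two laws of $\tau$ by

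$$\mathbb E_*\Big[\sqrt{d_\theta/2}+\sqrt{d'_\theta/2}\Big].\tag{15}$$

By privacy, the posterior density of the whole table $y$ is at most $e^{N\varepsilon'}$. Order $U$, and let $\delta_u=\ln2-H(y_u\mid y_{<u})\ge0$, with the entropy computed under this posterior. Then $\sum_u\delta_u\le N\varepsilon'$. Since conditioning reduces entropy, $d_\theta\le\sum_{u\in S_\theta}\delta_u$. It follows that

$$\mathbb E_*[d_\theta\mid\tau]\le N\varepsilon'\max_uP_*(u\in S_\theta\mid\tau).$$

Applying (14) to the maximizing pointer gives $\mathbb E_*d_\theta\le4N\varepsilon'2^{-L}$. The same holds for $d'_\theta$. By Jensen's inequality, (15) is at most $\sqrt{8N\varepsilon'2^{-L}}$. This is $o(1)$, because $N\le e^{2\varepsilon}$ and $2^{-L}\le e^{-2.7\varepsilon}$. □

### D.2 The matching simulation

We simulate the reports one at a time. Decompose the current mechanism as $Q=w\mu+(1-w)R$, as in Section 5. If $w>1/2$, use instead $w=1/2$, $R=2Q-\mu$, and $M=2e^\varepsilon$. In both cases $R\le M\mu$, and

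$$K=\lceil M\rceil\le\frac{4e^\varepsilon w}{1-w}\le4e^\varepsilon.$$

In one *attempt*, the server draws and announces the candidates $Y_1,\dots,Y_K\sim\mu$. Then $m$ fresh users each compute their index $I$ as in Section 5, and send it by UE at level $\varepsilon'$. Let $q_l=\Pr(I=l\mid Y_1,\dots,Y_K)$, and let $\hat q_l$ be the average of the $m$ estimates $\hat e(l)$. With $s$ as before, define

$$\pi_l=\frac1{10}\Big(\frac wK+\frac{(1-w)\hat q_l}s\Big).$$

As in Section A, $\mathbb E\sum_l\pi_l\,\mathbb I\{Y_l=z\}=pQ(z)/10$ for every $z$.

If the $\pi_l$ are nonnegative with sum at most one, the server outputs $Y_l$ with probability $\pi_l$. In all other cases it makes a new attempt.

The weights are valid whenever $|\hat q_l-q_l|\le q_l+e^{-\varepsilon}/8$ for all $l$. Indeed, $(1-w)e^{-\varepsilon}/(8s)\le w/K$, so they are then nonnegative and sum to at most $(2w+2/s)/10<1$.

Since $\varepsilon'\ge1$, we have $|\hat e(l)|\le4$. Given the candidates, (3) shows that $\hat e(l)$ has second moment $2q_l+4/\varphi(\varepsilon')$. By Bernstein's inequality, the weights are invalid with probability at most

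$$\beta=2K\exp(-c\,m\,e^{\varepsilon'-2\varepsilon})$$

for an absolute constant $c>0$. We always have $\sum_l|\pi_l|=O(K)$. The subprobability law of the output of one attempt is therefore within $O(K\beta)$ of $pQ/10$ in $\ell_1$.

Take $m$ to be a sufficiently large constant multiple of $e^{2\varepsilon-\varepsilon'}(\varepsilon+\ln n)$. Each simulated report then has total variation error at most $1/(200n)$, and takes at most $11$ attempts in expectation. By Markov's inequality, stopping after $2200n$ attempts in total adds error at most $1/200$. □
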